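\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathsf{K}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{An Exact Criterion for Layered Symmetries\\ in Normal Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Areces, Hoffmann and Orbe proved that, under closure hypotheses on the class of models, a symmetry $\sigma$ of a modal formula $\varphi$ preserves entailment: $\varphi\models\psi$ iff $\varphi\models\sigma(\psi)$. We replace these hypotheses by a necessary and sufficient condition. It applies to every normal modal logic, every $\varphi$, and every $\sigma$ that permutes finitely many propositional literals at each modal position. For languages without nominals, we compute the permutations that are safe for all formulas in any logic axiomatized by reduction principles, and we list the groups that can arise with one modality. For the basic logic $\K$ we also classify the entailment-preserving permutations that move modal literals.
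\end{abstract}

\section{Symmetries and Modal Entailment}\label{sec:intro}

Suppose that a specification treats two lamps alike. Whatever has been derived about one of them can then be asserted about the other at no cost. If the specification speaks of several states, we may try a bolder move and exchange the lamps in the next state while leaving them alone in the present one. This is harmless when the next state is always a new one. It fails when each state counts among its own successors, for the exchange then turns the valid formula $\Box p\to p$ into the invalid $\Box q\to p$. Whether a symmetry can be used thus depends on the logic as well as on the formula.

Krishnamurthy~\cite{Kri} turned reasoning by symmetry into an inference rule for propositional resolution. Symmetries were later used to prune search~\cite{CGLR} and to shorten proofs of quantified Boolean formulas~\cite{KS}. The modal theory is due to Areces, Hoffmann and Orbe~\cite{AHO}. Their Theorem~2 says that if a consistent permutation $\sigma$ of literals fixes $\varphi$, and a class $\cC$ of models is closed under $\sigma$, then $\varphi\models_\cC\psi$ iff $\varphi\models_\cC\sigma(\psi)$. Their Theorem~3 draws the same conclusion for \emph{layered} permutations, which vary with the modal depth. It assumes that each model in $\cC$ is bisimilar to a tree in $\cC$ and that the trees in $\cC$ are closed under $\sigma$. This work was continued in~\cite{AO} and applied to tableaux in~\cite{AOb}.

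These closure hypotheses are sufficient conditions. They do not tell us which layered permutations are available in a given logic, such as that of transitive, symmetric or confluent frames, or what more becomes available once $\varphi$ is fixed. Permutations of modal literals are also left open in~\cite{AHO}.

Substitutions that depend on position have appeared elsewhere. Renaming variables by depth is a known optimization for $\K$~\cite{AGHR}, and Ferguson and Logan~\cite{FL} study non-uniform substitutions in relevant modal logics. Fine~\cite{Fine} proved the finite model property for serial logics with uniform axioms, in which all variables lie at one depth. Soncodi~\cite{Son} uses invertible Boolean substitutions to study non-iterative logics. We know of no earlier exact condition for arbitrary normal logics.

In this paper we give such a condition. Let $\sigma_u$ be the substitution applied below the sequence $u$ of modalities. Our main result, Theorem~\ref{thm:main}, says that a symmetry of $\varphi$ maps consequences of $\varphi$ to consequences of $\varphi$ if and only if the logic has no theorem of the form
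\[
\chi\to\Bigl([u]q\to\dia{v}\bigl(q\land\lnot(\sigma_u(p)\liff\sigma_v(p))\bigr)\Bigr)
\]
with $\chi$ consistent with $\varphi$ and $q$ fresh. Informally, the only obstacle is that $u$ and $v$ may be forced to reach a common world where $\sigma_u$ and $\sigma_v$ disagree. Neither a tree model property nor Kripke completeness is assumed. It follows that each logic partitions the sequences of modalities into \emph{layers}, and that the layered permutations safe for all formulas are exactly those constant on each layer.

Section~\ref{sec:defs} fixes the definitions and Section~\ref{sec:main} proves the criterion. Section~\ref{sec:layers} computes and classifies layers in languages without nominals, and shows that for canonical logics graded frames take the place of trees. Section~\ref{sec:modal} settles the case of modal literals for $\K$. Section~\ref{sec:concl} lists what remains open.

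\section{Modal Logics and Layered Substitutions}\label{sec:defs}

We use standard facts about canonical models, bounded morphisms, bisimulations and finite tree models, all of which can be found in~\cite{BRV}.

\begin{definition}[Formulas and positions]
Fix a countably infinite set $\Var$ of variables, a countable set $\Con$ of constants and a countable non-empty set $\Mod$ of modalities. Formulas are given by
\[
\varphi::=\bot\mid a\mid\lnot\varphi\mid\varphi\lor\varphi\mid[m]\varphi
\qquad(a\in\Var\cup\Con,\ m\in\Mod).
\]
The other connectives are abbreviations, and $\oplus$ is exclusive or. A \emph{position} is a word $w=m_1\cdots m_k\in\Mod^*$, the empty word being $\eps$. We write $[w]$ for $[m_1]\cdots[m_k]$ and $\dia{w}$ for its dual. An occurrence of a variable is \emph{at} $w$ if the boxes above it, read from the outside, spell $w$. In a Kripke frame, $R_w(x)$ is the set of worlds reached from $x$ along $w$.
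\end{definition}

With one modality we write $\Box$ and $\Diamond$, and identify positions with natural numbers.

\begin{definition}[Logics and entailment]
A \emph{logic} is a set $L$ of formulas that contains the propositional tautologies and the axioms $[m](p\to q)\to([m]p\to[m]q)$, and is closed under modus ponens, necessitation and substitution for variables. The least logic is $\K$, and the least one containing a set $A$ is $\K+A$. We write $\Gamma\models_L\psi$ if $\gamma\to\psi\in L$ for some finite conjunction $\gamma$ of members of $\Gamma$. A formula $\chi$ is \emph{consistent with} $\Gamma$ if $\Gamma\not\models_L\lnot\chi$.
\end{definition}

Throughout, \emph{a set $\Gamma$ of premises leaves infinitely many variables unused}. This is automatic for a single formula. If $L$ consists of the formulas valid in a class $\cC$ of pointed models, then $\varphi\models_L\psi$ is the relation $\varphi\models_\cC\psi$ of~\cite{AHO}. Hybrid logic is included, with nominals as constants and each $@_i$ as a modality.

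\begin{definition}[Layered substitutions and symmetries]
A \emph{layered substitution} is a family $\sigma=(\sigma_w)_{w\in\Mod^*}$ of substitutions, each moving finitely many variables. The formula $\sigma(\psi)$ is obtained by simultaneously replacing each occurrence of a variable $p$ at $w$ by $\sigma_w(p)$. We call $\sigma$ a \emph{layered permutation} if each $\sigma_w$ permutes the literals $p,\lnot p$ ($p\in\Var$), double negations being cancelled. We call $\sigma$ a \emph{symmetry of $\Gamma$} in $L$ if $\Gamma\models_L\sigma(\gamma)$ for all $\gamma\in\Gamma$.
\end{definition}

In particular, $\sigma$ is a symmetry of $\varphi$ when it fixes $\varphi$ as a set of clauses, which is the notion used in~\cite{AHO}. Define the \emph{shift} $\sigma^w$ by $(\sigma^w)_z=\sigma_{wz}$. Then $\sigma$ commutes with the Boolean connectives, and $\sigma([m]\psi)=[m]\sigma^m(\psi)$.

\begin{proposition}\label{prop:basic}
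Let $\sigma$ be a layered substitution and $\theta$ a formula.
\begin{enumerate}
\item Let $\rho$ be an ordinary substitution and $x$ a world of a model. Suppose that whenever $p$ occurs at $w$ in $\theta$, the formulas $\sigma_w(p)$ and $\rho(p)$ agree throughout $R_w(x)$. Then $\sigma(\theta)$ and $\rho(\theta)$ agree at $x$.
\item If $\sigma$ is a layered permutation, some positive number of applications of $\sigma$ returns $\theta$ to itself, up to double negations.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 is an induction on $\theta$ for all $\sigma$ and $x$. In the case of $[m]$ we apply the hypothesis to $\sigma^m$ at each $m$-successor of $x$. For item 2, a layered permutation does not change the positions of occurrences, only finitely many $\sigma_w$ act on $\theta$, and each has finite order.
\end{proof}

\section{Coherent Symmetries}\label{sec:main}

We first express, inside a logic $L$, that two positions can be forced to share a world. The use of a fresh variable for this purpose comes from Gabbay's irreflexivity rule and its generalizations~\cite{Gab,Ven}.

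\begin{definition}[Meeting and coherence]\label{def:meet}
Positions $u$ and $v$ \emph{meet on a formula $\delta$ over $\Gamma$} if there are a formula $\chi$ consistent with $\Gamma$ and a variable $q$, occurring in neither $\chi$ nor $\delta$, such that
\begin{equation}\label{eq:meet}
\chi\models_L[u]q\to\dia{v}(\delta\land q).
\end{equation}
We call $\chi$ a \emph{witness}. A layered substitution $\sigma$ is \emph{coherent over $\Gamma$} if there are no $p,u,v$ such that $u$ and $v$ meet on $\sigma_u(p)\oplus\sigma_v(p)$ over $\Gamma$.
\end{definition}

Any formula may be substituted for $q$ in~\eqref{eq:meet}. Substituting $\lnot(\delta\land q)$ and contraposing gives $\chi\models_L[v]q\to\dia{u}(\delta\land q)$, so meeting is symmetric. Substituting $\top$ gives $\chi\models_L\dia{u}\delta\land\dia{v}\delta$, so no positions meet on a contradiction.

\begin{example}\label{ex:KT}
In $\K$ distinct positions never meet: take a tree model of $\chi$ with root $x$ and make $q$ true exactly on $R_u(x)$. Hence every layered substitution is coherent over every $\Gamma$.

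Now let $L$ have one modality and contain $\Box p\to p$, and let $i<j$. Then $i$ and $j$ meet on $\delta$ over $\Gamma$ iff $\Diamond^i\delta$ is consistent with $\Gamma$, in which case $\Diamond^i\delta$ is a witness. So $\sigma$ is coherent over $\Gamma$ iff $\Gamma\models_L\Box^i(\sigma_i(p)\liff\sigma_j(p))$ for all $p$ and all $i<j$.
\end{example}

The key step is to imitate a coherent $\sigma$ by an ordinary substitution. Coherence does this for two positions at a time. The pieces are then joined by the lattice argument familiar from the Stone--Weierstrass and Baker--Pixley~\cite{BP} theorems.

\begin{proposition}\label{prop:suff}
If $\sigma$ is coherent over $\Gamma$, then $\Gamma\models_L\sigma(\theta)$ for every $\theta\in L$.
\end{proposition}

\begin{proof}
Suppose that $\theta\in L$ and that $\chi=\lnot\sigma(\theta)$ is consistent with $\Gamma$. Let $U$ be the finite set of positions at which variables occur in $\theta$. Go through the triples $(p,u,v)$ with $p$ in $\theta$ and $u,v\in U$. For each of them put $\delta_{puv}=\sigma_u(p)\oplus\sigma_v(p)$, choose a variable $q_{puv}$ that occurs neither in $\Gamma$, nor in $\delta_{puv}$, nor in the current $\chi$, and add to $\chi$ the conjunct
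\begin{equation}\label{eq:sep}
[u]q_{puv}\land[v](\delta_{puv}\to\lnot q_{puv}).
\end{equation}
This keeps $\chi$ consistent with $\Gamma$. Otherwise, for some finite conjunction $\gamma$ from $\Gamma$, the conjunction of $\gamma$ and the previous $\chi$ would witness that $u$ and $v$ meet on $\delta_{puv}$.

Hence some world $x$ of the canonical model of $L$ satisfies $\lnot\sigma(\theta)$ and all the formulas~\eqref{eq:sep}. For $p$ in $\theta$ define
\[
e_{puv}=(q_{puv}\land\sigma_u(p))\lor(\lnot q_{puv}\land\sigma_v(p)),
\qquad
\rho(p)=\bigvee_{u\in U}\bigwedge_{v\in U}e_{puv}.
\]
On $R_u(x)$ the variable $q_{puv}$ is true, so $e_{puv}$ agrees with $\sigma_u(p)$. At a world of $R_v(x)$, either $q_{puv}$ is false or $\sigma_u(p)$ and $\sigma_v(p)$ agree, so $e_{puv}$ agrees with $\sigma_v(p)$.

\smallskip\noindent\textbf{Claim:} for $w\in U$, the formulas $\rho(p)$ and $\sigma_w(p)$ agree on $R_w(x)$.

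\smallskip
Let $y\in R_w(x)$. If $\sigma_w(p)$ is true at $y$, so is every $e_{pwv}$, and the disjunct with $u=w$ holds. If $\sigma_w(p)$ is false at $y$, so is every $e_{puw}$, and each disjunct fails.

\smallskip
By Proposition~\ref{prop:basic}, $\rho(\theta)$ is false at $x$. This is impossible, since $\rho(\theta)\in L$.
\end{proof}

For the converse we turn a witness into a theorem that $\sigma$ spoils.

\begin{proposition}\label{prop:nec}
If $\Gamma\models_L\sigma(\theta)$ for every $\theta\in L$, then $\sigma$ is coherent over $\Gamma$.
\end{proposition}

\begin{proof}
Let $\alpha=\sigma_u(p)$, $\beta=\sigma_v(p)$ and $\delta=\alpha\oplus\beta$. Assume~\eqref{eq:meet}, with $q$ in neither $\chi$ nor $\delta$. We show that $\Gamma\models_L\lnot\chi$.

Let $U$ be the finite set of positions at which variables occur in
\[
\chi\to\bigl([u](q\liff\alpha)\to\dia{v}(\delta\land(q\liff\alpha))\bigr).
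\]
For the variables $r$ of $\chi$ and $\delta$, which may include $p$, choose pairwise distinct variables $r'$ that differ from $p$, occur in none of $\Gamma,\chi,\delta$, and are fixed by $\sigma_w$ for all $w\in U$. A prime on a formula denotes this renaming. The formula
\[
\theta=\chi'\to\bigl([u](p\liff\alpha')\to\dia{v}(\delta'\land(p\liff\alpha'))\bigr)
\]
belongs to $L$, as it arises from~\eqref{eq:meet} by the substitution $r\mapsto r'$, $q\mapsto(p\liff\alpha')$. In $\theta$ only the displayed occurrences of $p$ are affected by $\sigma$. Hence
\[
\Gamma\models_L\chi'\to\bigl([u](\alpha\liff\alpha')\to\dia{v}(\delta'\land(\beta\liff\alpha'))\bigr).
\]
Substituting $r$ for each $r'$ leaves $\Gamma$, $\alpha$ and $\beta$ unchanged, and gives
\[
\Gamma\models_L\chi\to\bigl([u](\alpha\liff\alpha)\to\dia{v}(\delta\land(\beta\liff\alpha))\bigr).
\]
The formula under $[u]$ is a tautology and the one under $\dia{v}$ is a contradiction. So $\Gamma\models_L\lnot\chi$.
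\end{proof}

Together the two propositions give the main result.

\begin{theorem}\label{thm:main}
Let $L$ be any logic, $\Gamma$ a set of formulas that leaves infinitely many variables unused, and $\sigma$ a layered substitution. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $\psi$, if $\Gamma\models_L\psi$ then $\Gamma\models_L\sigma(\psi)$.
\item[(ii)] $\sigma$ is a symmetry of $\Gamma$ and is coherent over $\Gamma$.
\end{enumerate}
If $\sigma$ is a layered permutation, they are also equivalent to:
\begin{enumerate}
\item[(iii)] For all $\psi$, $\Gamma\models_L\psi$ if and only if $\Gamma\models_L\sigma(\psi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Applied to the members of $\Gamma$, it says that $\sigma$ is a symmetry. Applied to the members of $L$, it gives coherence by Proposition~\ref{prop:nec}.

Assume (ii), and let $\gamma\to\psi\in L$ with $\gamma$ a finite conjunction from $\Gamma$. Proposition~\ref{prop:suff} gives $\Gamma\models_L\sigma(\gamma)\to\sigma(\psi)$. As $\Gamma\models_L\sigma(\gamma)$, we obtain $\Gamma\models_L\sigma(\psi)$.

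Clearly (iii) implies (i). If (i) holds for a layered permutation and $\Gamma\models_L\sigma(\psi)$, then repeated use of (i) gives $\Gamma\models_L\psi$ by Proposition~\ref{prop:basic}.
\end{proof}

When no modality is indexed by a moved atom, Theorems~2 and~3 of~\cite{AHO} are instances of Theorem~\ref{thm:main}. Treat all atoms as variables, add infinitely many new ones, take $L=\K$, and let $\Gamma$ consist of $\varphi$ and the formulas of the old language valid in $\cC$. The closure hypotheses make $\sigma$ a symmetry of $\Gamma$, and coherence holds by Example~\ref{ex:KT}. For indexed modalities the same argument works with Proposition~\ref{prop:tree} below.

We can now identify the permutations that may be used whatever the premises are.

\begin{definition}[Layers]
Positions $u$ and $v$ \emph{collide} in $L$ if $\chi\models_L[u]q\to\dia{v}q$ for some consistent $\chi$ and some variable $q$ not in $\chi$. Let $\approx_L$ be the equivalence relation generated by collision. Its classes are the \emph{layers} of $L$. A layered permutation $\sigma$ is \emph{safe} for $L$ if, for every formula $\varphi$ of which it is a symmetry and every $\psi$, we have $\varphi\models_L\psi$ iff $\varphi\models_L\sigma(\psi)$.
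\end{definition}

\begin{corollary}\label{cor:layers}
Every layered substitution that is constant on each layer maps $L$ into $L$. For a layered permutation $\sigma$ the following are equivalent: $\sigma$ is safe; $\sigma(L)\subseteq L$; $\sigma_u=\sigma_v$ whenever $u\approx_Lv$.
\end{corollary}

\begin{proof}
Let $\sigma$ be constant on each layer. If $u$ and $v$ met on $\sigma_u(p)\oplus\sigma_v(p)$, they would collide, and this formula would be a contradiction. So $\sigma$ is coherent over every $\Gamma$. It maps $L$ into $L$ by Proposition~\ref{prop:suff}, and if it is a permutation it is safe by Theorem~\ref{thm:main}. Taking $\varphi=\top$ shows that safety implies $\sigma(L)\subseteq L$.

Finally, let $\sigma$ be a layered permutation with $\sigma(L)\subseteq L$. By Proposition~\ref{prop:nec} it is coherent over $\emptyset$. Suppose that $\chi$ witnesses a collision of $u$ and $v$ and that $\sigma_u(p)\ne\sigma_v(p)$. Then $\delta=\sigma_u(p)\oplus\sigma_v(p)$ is a satisfiable Boolean formula. Rename $q$ and the variables of $\chi$ away from $\delta$. The formula $\chi\land[v]\delta$ is consistent, since substituting truth values that satisfy $\delta$ turns it into an equivalent of $\chi$. It witnesses that $u$ and $v$ meet on $\delta$, contrary to coherence.
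\end{proof}

The safe permutations therefore form a direct product of groups, with one freely chosen finite permutation of literals for each layer.

\begin{example}
In the hybrid logic $\mathcal H(@)$ the formula $\dia{u}i\land\dia{v}i$, for a nominal $i$, witnesses a collision of any $u$ and $v$. There is a single layer.
\end{example}

\begin{example}
Premises can make an unsafe permutation usable. Let $L=\K+\{\Diamond\Box\bot\to(\Box p\to p)\}$, the logic of the frames in which each world that sees a dead end is reflexive. Positions $0$ and $1$ collide, with witness $\Diamond\Box\bot$. But if $\varphi\models_L\Box\Diamond\top$, then $0$ meets no other position over $\{\varphi\}$. Indeed, in a model on such a frame we may add a copy, without predecessors, of a world satisfying $\varphi\land\chi$, and make $q$ true only at the copy. So a symmetry of $\varphi$ that acts only at depth $0$ preserves the consequences of $\varphi$.
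\end{example}

\section{The Layers of a Logic}\label{sec:layers}

From here on $\Con=\emptyset$. We describe layers first through axioms and then through frames.

A \emph{congruence} is an equivalence relation $E$ on $\Mod^*$ such that $u\mathrel Ev$ implies $wuz\mathrel Ewvz$. Let $\alpha^E$ be obtained from $\alpha$ by replacing each occurrence of $p$ at $w$ by a variable $p_X$, where $X$ is the $E$-class of $w$ and distinct pairs $(p,X)$ receive distinct variables.

\begin{proposition}\label{prop:axioms}
Let $L=\K+A$ and let $E$ be a congruence. Then ${\approx_L}\subseteq E$ iff $\alpha^E\in L$ for all $\alpha\in A$.
\end{proposition}

\begin{proof}
If ${\approx_L}\subseteq E$, then $\alpha^E$ is the image of $\alpha$ under a layered substitution that is constant on layers, and Corollary~\ref{cor:layers} applies.

Conversely, suppose that all $\alpha^E$ are in $L$. They axiomatize $L$, since $\alpha$ is an instance of $\alpha^E$. Let $\beta$ be one of them or an axiom of $\K$. All occurrences of a given variable in $\beta$ lie at $E$-equivalent positions. Let $S$ be the set of layered substitutions that are constant on $E$-classes. As $E$ is a congruence, $S$ is closed under shifts, and $\sigma^u=\sigma^v$ whenever $\sigma\in S$ and $u\mathrel Ev$. Hence $\sigma\in S$ sends an instance $\rho(\beta)$ to the instance $\rho'(\beta)$, where $\rho'(p)=\sigma^w(\rho(p))$ for any position $w$ of $p$ in $\beta$.

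Every theorem is derived from such instances by modus ponens and necessitation. Induction on derivations, for all $\sigma\in S$ at once, gives $\sigma(L)\subseteq L$. Apply this to the permutation that negates one variable on a single $E$-class and is the identity elsewhere. By Corollary~\ref{cor:layers}, that class is a union of layers.
\end{proof}

A \emph{reduction principle}~\cite{vB} is a formula $Mp\to Np$, where $M$ and $N$ are possibly empty strings of boxes and diamonds. Its \emph{pair} consists of the two positions of $p$.

\begin{theorem}\label{thm:mrp}
If $L=\K+A$ for a set $A$ of reduction principles, then $\approx_L$ is the congruence generated by their pairs.
\end{theorem}

\begin{proof}
Let $E$ be this congruence. For $\alpha\in A$ the formula $\alpha^E$ is a renaming of $\alpha$, so ${\approx_L}\subseteq E$ by Proposition~\ref{prop:axioms}.

Let $Mp\to Np$ in $A$ have the pair $(u,v)$. It remains to show that $wuz$ and $wvz$ collide for all $w,z$. Let $\chi$ be the conjunction of the formulas $[s]\dia{m}\top$ for which $sm$ is a prefix of $wuz$ or of $wvz$. It is consistent, because the one-world frame with all relations reflexive validates both $A$ and $\chi$. Consider a world of the canonical model that satisfies $\chi\land[wuz]q$. The successors provided by $\chi$ give $[w]M[z]q$. The axiom then gives $[w]N[z]q$, and $\chi$ again gives $\dia{wvz}q$.
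\end{proof}

\begin{example}
The axioms $\mathsf{D,T,B,4,5}$ have the pairs $(1,1)$, $(1,0)$, $(0,2)$, $(1,2)$, $(1,2)$. Confluence, $\Diamond\Box p\to\Box\Diamond p$, and McKinsey's axiom, $\Box\Diamond p\to\Diamond\Box p$, have the pair $(2,2)$. This settles the whole modal cube and two further logics.
\begin{center}
\begin{tabular}{|l|l|}\hline
Logic & Safe permutations\\\hline
$\mathsf{K,\ KD}$, $\K+{}$confluence, $\K+{}$McKinsey & $(\sigma_0,\sigma_1,\sigma_2,\sigma_3,\dots)$\\
$\mathsf{KB,\ KDB}$ & $(\sigma_0,\sigma_1,\sigma_0,\sigma_1,\dots)$\\
$\mathsf{K4,\ K5,\ K45,\ KD4,\ KD5,\ KD45}$ & $(\sigma_0,\sigma_1,\sigma_1,\sigma_1,\dots)$\\
$\mathsf{KT,\ KTB,\ KB4,\ S4,\ S5}$ & $(\sigma_0,\sigma_0,\sigma_0,\sigma_0,\dots)$\\\hline
\end{tabular}
\end{center}
With several modalities, axioms $[u]p\to[v]p$ encode any monoid presentation. Some finitely presented monoid has an undecidable word problem~\cite{Post}, so $\approx_L$ is undecidable for some finitely axiomatized $L$.
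\end{example}

A confluent tree frame has no branching, so the logic of confluence is not the logic of any class of tree frames. Yet all layered permutations are safe for it. What matters is that a world is reached along only one word, possibly by many routes.

\begin{definition}[Graded frames]
Let $E$ be an equivalence relation on $\Mod^*$. A pointed frame $(F,x)$ is \emph{$E$-graded} if $R_u(x)\cap R_v(x)\neq\emptyset$ implies $u\mathrel Ev$. It is \emph{graded} if this holds with $E$ the identity. A class of pointed frames \emph{determines} $L$ if $L$ is the set of formulas true at all its distinguished points under all valuations.
\end{definition}

Recall that $L$ is \emph{canonical} if its canonical frame validates it, and \emph{serial} if it contains every $\dia{m}\top$.

\begin{proposition}\label{prop:graded}
If a class of $E$-graded pointed frames determines $L$, then ${\approx_L}\subseteq E$. Every canonical logic $L$ is determined by a class of $\approx_L$-graded pointed frames.
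\end{proposition}

\begin{proof}
Let $\chi$ witness a collision of $u$ and $v$. Satisfy $\chi$ in a member $(F,x)$ of the class, and make $q$ true exactly on $R_u(x)$. Then $\dia{v}q$ holds at $x$, so $u\mathrel Ev$.

Now let $L$ be canonical and $\chi$ consistent. Enumerate the pairs $(u,v)$ that do not collide, and for each in turn add to $\chi$ the formula $[u]q\land[v]\lnot q$ with a new variable $q$. Each step preserves consistency, so all these formulas hold at some world of the canonical model. Pointed at this world, the canonical frame is $\approx_L$-graded. It validates $L$ and satisfies $\chi$.
\end{proof}

The serial case of the next theorem adapts Fine's normal form construction~\cite{Fine}.

\begin{theorem}\label{thm:graded}
Suppose that $L$ is canonical, or that $L$ is serial and $\Mod$ is finite. Then all layered permutations are safe for $L$ if and only if a class of graded pointed frames determines $L$. In the serial case, such a logic has the finite model property.
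\end{theorem}

\begin{proof}
By Corollary~\ref{cor:layers}, all layered permutations are safe iff $\approx_L$ is the identity. Proposition~\ref{prop:graded} gives the ``if'' direction and the canonical case. So let $L$ be serial, $\Mod$ finite and $\approx_L$ the identity. Then every layered substitution maps $L$ into $L$.

Let $\chi$ be consistent and of modal depth $k$. For $j\ge0$, let $B_j$ be the finite Boolean algebra of formulas of depth at most $j$ in the variables of $\chi$, modulo $L$. For $j<0$ let $B_j=\{\bot,\top\}$. By seriality, $[m]$ maps $B_{j-1}$ into $B_j$ for every integer $j$. The worlds of a frame $F$ are the pairs $(w,t)$ with $t$ a minimal non-zero element of $B_{k-|w|}$. The $m$-successors of $(w,t)$ are the worlds $(wm,s)$ such that $t\land\dia{m}s$ is consistent. This frame is graded at every world.

Given a valuation $V$ and a finite set $Q$ of variables, put $\sigma_w(p)=\bigvee\{t\mid(w,t)\in V(p)\}$ for $p\in Q$, and let $\sigma_w$ fix the other variables.

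\smallskip\noindent\textbf{Claim:} for $\psi$ with variables in $Q$, we have $\sigma^w(\psi)\in B_{k-|w|}$, and $\psi$ is true at $(w,t)$ iff $t\le\sigma^w(\psi)$.

\smallskip
We use induction on $\psi$. The atomic and Boolean cases follow from the minimality of $t$. For $[m]\psi$, let $b=\sigma^{wm}(\psi)$. Then $\lnot b$ is the join of the minimal non-zero elements $s\not\le b$ of $B_{k-|w|-1}$. Hence $t\le[m]b$ iff $t\land\dia{m}s$ is inconsistent for each such $s$. By the induction hypothesis, this says that $\psi$ holds at all $m$-successors of $(w,t)$.

\smallskip
If $\psi\in L$, then $\sigma^w(\psi)\in L$, so the Claim shows that $F$ validates $L$. Next let $Q$ consist of the variables of $\chi$, and make $p$ true at $(w,t)$ iff $t\models_Lp$. Then $\sigma_w(p)$ is equivalent to $p$ for $|w|\le k$, so $\chi$ holds at $(\eps,t)$ for any minimal non-zero $t\le\chi$. Thus graded frames determine $L$.

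Finally, identify all worlds with $|w|>k$ to one world that is its own only $m$-successor for every $m$. This is a finite bounded morphic image of $F$, so it validates $L$. It still satisfies $\chi$, which has depth $k$.
\end{proof}

The equivalence fails for arbitrary logics, so Theorem~\ref{thm:main} could not have been phrased with Kripke frames alone. The counterexample uses Thomason's device of validating McKinsey's axiom on finite and cofinite sets~\cite{Tho}.

\begin{example}
Take a root $r$, worlds $b_k$ for $k\ge0$, and worlds $c_{k,j}$ for $0\le j\le k$. Let $r$ see every $b_k$, let $b_k$ see $c_{k,0}$ and $c_{k+1,0}$, and let $c_{k,j}$ see $c_{k,j+1}$ if $j<k$. Call a set admissible if it is finite or cofinite within each level $R_n(r)$. These sets are closed under the Boolean operations and $\Diamond$. So the formulas true everywhere under all admissible valuations form a logic $L$. Interpreting $q$ as a level shows that distinct positions do not collide. Hence all layered permutations are safe.

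Put $h_k=\Diamond^k\top\land\Box^{k+1}\bot$, $e_k=\Diamond h_k\land\Diamond h_{k+1}\land\Box(h_k\lor h_{k+1})$ and $e_{-1}=\bot$. The formula $\Diamond e_0$ holds exactly at $r$. It is therefore consistent, and it entails in $L$ each of
\[
\Box\Diamond\top,\qquad
\Box(\Diamond h_k\to e_{k-1}\lor e_k),\qquad
\Box(\Diamond p\to\Box p)\to(\Diamond\Diamond p\to\Box\Box p),\qquad
\Diamond(\Diamond p\to\Box p).
\]
Suppose that $L$ and $\Diamond e_0$ were valid at a point $x$ of a Kripke frame. Make $p$ true where some $h_k$ is. The second and third formulas give $\Box\Box p$ at $x$. By the first two, every successor of $x$ then satisfies some $e_k$. Making $p$ true where some $h_{2k}$ is now refutes the fourth. So no class of pointed frames determines $L$.
\end{example}

With one modality we can list all the partitions into layers, and hence all the groups of safe permutations.

\begin{theorem}\label{thm:class}
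Let there be one modality, and let $E$ be an equivalence relation on $\mathbb N$.
\begin{enumerate}
\item $E$ is $\approx_L$ for some logic $L$ iff $\{0\}$ is an $E$-class or there is $d\ge1$ with $i\mathrel E(i+d)$ for all $i$.
\item $E$ is $\approx_L$ for some serial logic $L$ iff $E$ is a congruence.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $\{0\}$ is not a layer, then $0$ collides with some $d\ge1$, say $\chi\models_Lq\to\Diamond^dq$. Substituting $\chi$ for $q$ gives $\chi\models_L\Diamond^d\chi$, and so $\chi\models_L\Diamond^i\top$ for all $i$. Substituting $\Diamond^iq$ for $q$ then gives $\chi\models_L\Box^iq\to\Diamond^{i+d}q$. Thus $i$ and $i+d$ collide.

For the converse and $1\le i<j$, let $D_{ij}$ consist of a root joined to a dead end by two otherwise disjoint paths of lengths $i$ and $j$. If $i\mathrel Ej$, this frame is $E$-graded at every world. When $\{0\}$ is a class, let $L$ be the logic of all these $D_{ij}$ with $i\mathrel Ej$, together with a single dead end. Otherwise, let $L$ be the logic of the directed $d$-cycle and of the $D_{ij}$ with $i\mathrel Ej$ and $j\le d$. In both cases ${\approx_L}\subseteq E$ by Proposition~\ref{prop:graded}.

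For each chosen $D_{ij}$, its root is the only world of the chosen frames that satisfies $\Diamond^i\Box\bot\land\Diamond^j\Box\bot$. So this formula witnesses a collision of $i$ and $j$. In the second case $\Diamond^{d+1}\top$ holds exactly on the cycle, and witnesses a collision of $i$ and $i+d$ for every $i$. In both cases these collisions generate $E$.

2. Let $L$ be serial and $\chi\models_L\Box^iq\to\Diamond^jq$. Substituting $\Box q$ for $q$ and using $\Box q\to\Diamond q$ gives $\chi\models_L\Box^{i+1}q\to\Diamond^{j+1}q$. So $\approx_L$ is a congruence. Conversely, Theorem~\ref{thm:mrp} realizes a congruence $E$ by the axioms $\Box p\to\Diamond p$ and $\Box^ip\to\Box^jp$ for $i\mathrel Ej$.
\end{proof}

\section{Symmetries with Modal Literals}\label{sec:modal}

We now work in $\K$ and allow modal literals to move. A \emph{literal} is one of $p$, $\lnot p$, $[m]C$ and $\lnot[m]C$, where a \emph{clause} $C$ is a finite, possibly empty, disjunction of literals. A \emph{CNF} is a finite conjunction of clauses. Every formula is equivalent to a CNF, by distributivity.

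\begin{definition}[Literal permutations]
A \emph{literal permutation} is any bijection $\pi$ of the set of all literals that commutes with complementation. It acts on a CNF by replacing each outermost literal $l$ by $\pi(l)$. It \emph{preserves entailment} if, for all CNFs, $\varphi\models_\K\psi$ iff $\pi(\varphi)\models_\K\pi(\psi)$.
\end{definition}

This is the same as requiring $\varphi\models_\K\psi$ iff $\varphi\models_\K\pi(\psi)$ whenever $\pi(\varphi)=\varphi$. Indeed, for the empty $\varphi$ the latter says that $\pi$ preserves and reflects validity, and an implication between CNFs becomes a CNF by propositional steps that commute with $\pi$. Note that $\pi$ need not respect the depth, the polarity or the structure of a literal.

\begin{definition}[Tree permutations]
A \emph{tree permutation} $\sigma$ assigns to each position $w$ a permutation $\tau_w$ of $\Mod$ and a permutation $\sigma_w$ of the propositional literals that commutes with complementation. These may move infinitely many elements. Shifts are defined as before. The action of $\sigma$ commutes with the Boolean connectives and satisfies $\sigma(p)=\sigma_\eps(p)$ and $\sigma([m]\psi)=[\tau_\eps(m)]\sigma^m(\psi)$.
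\end{definition}

\begin{proposition}\label{prop:tree}
For a tree permutation $\sigma$, we have $\varphi\models_\K\psi$ iff $\sigma(\varphi)\models_\K\sigma(\psi)$.
\end{proposition}

\begin{proof}
Tree permutations send instances of axioms of $\K$ to instances of axioms of $\K$, and they are closed under shifts. By induction on derivations they map $\K$ into $\K$. Up to double negations, $\sigma$ has an inverse that is again a tree permutation, given recursively by $\sigma^{-1}(p)=\sigma_\eps^{-1}(p)$ and $\sigma^{-1}([\tau_\eps(m)]\psi)=[m](\sigma^m)^{-1}(\psi)$.
\end{proof}

To see that there are no other examples, we recover the syntax from the entailment order. Let $B$ be the Boolean algebra of formulas modulo $\K$, and let $\Lit\subseteq\Cl\subseteq B$ be the sets of elements represented by literals and by clauses.

\begin{proposition}\label{prop:rigid}
Let $T$ be an automorphism of the Boolean algebra $B$ with $T(\Cl)=\Cl$. Then $T$ permutes the propositional literals. Moreover, there are a permutation $\tau$ of $\Mod$ and Boolean automorphisms $T_m$ of $B$ such that $T_m(\Cl)=\Cl$ and $T([m]a)=[\tau(m)]T_m(a)$ for all $m$ and $a$.
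\end{proposition}

\begin{proof}
The \emph{sort} of $p$ and $\lnot p$ is $p$, and that of $[m]C$ and $\lnot[m]C$ is $m$. We use two standard facts, both proved by placing a new root above disjoint models.
\begin{enumerate}
\item[(a)] Two satisfiable literals of different sorts are jointly satisfiable.
\item[(b)] For $k\ge0$, $[m]a\le[m]b_1\lor\dots\lor[m]b_k$ iff $a\le b_i$ for some $i$.
\end{enumerate}

\noindent\textbf{Claim:} $a\in\Lit$ iff both $a$ and $\lnot a$ are in $\Cl$.

\smallskip
One direction is clear. Both $\top=[m](p\lor\lnot p)$ and $\bot$ are in $\Lit$. So let $a=\bigvee_il_i$ and $\lnot a=\bigvee_jk_j$ be non-empty disjunctions of satisfiable literals. As $l_i\land k_j=\bot$ for all $i,j$, all these literals have the same sort by (a). If the sort is $p$, then $a$ is $p$ or $\lnot p$.

Suppose that the sort is $m$. Exchanging $a$ and $\lnot a$ if necessary, assume that $a$ holds at some world without $m$-successors. Then every $k_j$ is a negated box, so $a=[m]b$ for some $b\neq\top$. If some $l_i$ were $\lnot[m]c$, we would have $[m]\top\le[m]b\lor[m]c$. Then $c=\top$ by (b), and $l_i$ would be unsatisfiable. So every $l_i$ is a box, and (b) gives $a=l_i$ for some $i$. This proves the Claim.

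\smallskip
Hence $T$ restricts to an automorphism of the ordered set $\Lit\setminus\{\bot,\top\}$. This set is the union of the singletons $\{p\}$ and $\{\lnot p\}$, the sets $P_m=\{[m]c\mid c\in\Cl,\ c\ne\top\}$, and the sets $N_m=\{\lnot a\mid a\in P_m\}$. Members of different pieces are incomparable. For different sorts this is (a), and for $p$ and $\lnot p$ it is clear. For $P_m$ and $N_m$, the inequality $[m]c\le\lnot[m]c'$ fails at a dead end, and $\lnot[m]c\le[m]c'$ contradicts (b).

The set $P_m$ has the least element $[m]\bot$. It has no greatest element, because a box above $[m]p$ and $[m]\lnot p$ is $\top$. Dually, $N_m$ has a greatest element and no least one. So the pieces are the connected components of the order, and the three kinds are pairwise non-isomorphic. Therefore $T$ permutes the propositional literals, and $T(P_m)=P_{\tau(m)}$ for a permutation $\tau$.

The finite meets of members of $P_m$ are exactly the elements $[m]a$ with $a\in B$, and $a\mapsto[m]a$ is an order embedding by (b). So $T([m]a)=[\tau(m)]T_m(a)$ defines an order automorphism $T_m$ of $B$, which is then a Boolean automorphism. From $T(P_m)=P_{\tau(m)}$ we get $T_m(\Cl)=\Cl$.
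\end{proof}

\begin{theorem}\label{thm:rigid}
A literal permutation $\pi$ preserves entailment in $\K$ if and only if there is a tree permutation $\sigma$ such that $\pi(l)$ and $\sigma(l)$ are equivalent for every literal $l$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:tree}. If $\pi$ preserves entailment, it induces an order automorphism $T_\eps$ of $B$ with $T_\eps(\Cl)=\Cl$. Apply Proposition~\ref{prop:rigid} recursively: from $T_w$ we obtain a permutation $\sigma_w$ of the propositional literals, a permutation $\tau_w$ of $\Mod$ and automorphisms $T_{wm}$. These data form a tree permutation $\sigma$. Induction on $\psi$, for all $w$ at once, gives $T_w(\psi)=\sigma^w(\psi)$ in $B$. Now take $w=\eps$.
\end{proof}

Thus no such permutation sends a propositional literal to a modal one. Substitutions can mix the two and still preserve entailment in both directions. We determine when they do, for finitely many variables and modalities. The condition is an analogue of permutivity for block maps in symbolic dynamics~\cite{Hed}.

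\begin{definition}[Local invertibility]
Let $P$ be a finite set of variables. A layered substitution is \emph{over $P$} if each $\sigma_w$ fixes the variables outside $P$ and sends those in $P$ to formulas with variables in $P$. For a finite tree model $\M$ and $s\subseteq P$, let $\M[s]$ be $\M$ with the true variables from $P$ at the root changed to $s$. We call $\sigma$ \emph{locally invertible} if, for all $w$ and $\M$, the map
\[
g_{w,\M}(s)=\{p\in P\mid\M[s]\models\sigma_w(p)\}
\]
permutes the subsets of $P$. Formulas are evaluated at the root.
\end{definition}

\begin{theorem}\label{thm:subst}
Let $\Mod$ be finite and let $\sigma$ be a layered substitution over a finite set $P$. Then $\sigma$ is locally invertible if and only if, for all $\varphi$ and $\psi$, $\varphi\models_\K\psi$ iff $\sigma(\varphi)\models_\K\sigma(\psi)$.
\end{theorem}

\begin{proof}
Since $\sigma(\K)\subseteq\K$, the second condition says that $\sigma$ preserves satisfiability. Recall that every satisfiable formula has a finite tree model. For such a model $\M$, let $f_w(\M)$ have the same tree, with $p$ true at a node reached along $z$ iff $\sigma_{wz}(p)$ is true at that node in $\M$. By induction on $\psi$,
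\begin{equation}\label{eq:f}
f_w(\M)\models\psi\quad\text{iff}\quad\M\models\sigma^w(\psi).
\end{equation}
If $\sigma$ is locally invertible, then $f_\eps$ is onto: we construct a preimage from the leaves to the root, inverting one map $g$ at each node. By~\eqref{eq:f}, $\sigma$ preserves satisfiability.

Conversely, suppose that $\sigma$ preserves satisfiability. So does each $\sigma^w$, because $\sigma(\dia{w}\psi)=\dia{w}\sigma^w(\psi)$. Let $X_h$ be the finite set of bisimilarity classes, with respect to $P$, of finite tree models of height at most $h$. Each class is defined among finite tree models by a formula over $P$. By~\eqref{eq:f}, and since it keeps the tree, $f_w$ induces a map $X_h\to X_h$. This map is onto: if $\psi$ defines a class, then a finite tree model of $\sigma^w(\psi)$ is sent into that class, and so has height at most $h$. Hence the map is injective.

If $g_{w,\M}(s)=g_{w,\M}(s')$, then $f_w(\M[s])=f_w(\M[s'])$. So $\M[s]$ and $\M[s']$ are bisimilar with respect to $P$, and $s=s'$.
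\end{proof}

\begin{example}
The substitution that sends $p$ to $p\oplus\Box p$ at every position is locally invertible. So is the one that exchanges $p$ and $q$ exactly where $\Box r$ holds. If $\sigma$ is either of them and $\sigma(\varphi)$ is equivalent to $\varphi$, then $\varphi\models_\K\psi$ iff $\varphi\models_\K\sigma(\psi)$, although $\sigma$ does not permute literals.
\end{example}

\section{Conclusions and Further Work}\label{sec:concl}

In any normal modal logic, a layered symmetry preserves the consequences of a formula exactly when it is coherent over that formula. The permutations that are safe for all formulas are those constant on the layers of the logic. For reduction principles the layers can be read from the axioms, so a prover for $\mathsf{K4}$ or $\mathsf{KB}$, for instance, may use two independent permutations, and in general no more. In $\K$, permuting modal literals adds only the renaming of modalities from position to position.

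Theorems~\ref{thm:rigid} and~\ref{thm:subst} are proved for $\K$ alone. Their proofs use the freedom to put a new root above arbitrary models, and we do not know their analogues for logics such as $\mathsf{S4}$. It also remains to extend Theorem~\ref{thm:class} to several modalities, and to measure how often the new symmetries occur in benchmarks.

\begin{thebibliography}{99}\small
\bibitem{AGHR} C.~Areces, R.~Gennari, J.~Heguiabehere and M.~de Rijke. Tree-based heuristics in modal theorem proving. In \emph{Proc.\ ECAI}, 2000.
\bibitem{AHO} C.~Areces, G.~Hoffmann and E.~Orbe. Symmetries in modal logics. arXiv:1303.7327, 2013.
\bibitem{AO} C.~Areces and E.~Orbe. Symmetries in modal logics. \emph{Bulletin of Symbolic Logic} 21, 2015.
\bibitem{AOb} C.~Areces and E.~Orbe. Symmetric blocking. \emph{Theoretical Computer Science} 606, 2015.
\bibitem{BP} K.~Baker and A.~Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift} 143, 1975.
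\bibitem{vB} J.~van Benthem. Modal reduction principles. \emph{Journal of Symbolic Logic} 41, 1976.
\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.
\bibitem{CGLR} J.~Crawford, M.~Ginsberg, E.~Luks and A.~Roy. Symmetry-breaking predicates for search problems. In \emph{Proc.\ KR}, 1996.
\bibitem{FL} T.~M. Ferguson and S.~A. Logan. Hyperformalism for relevant modal logics. arXiv:2606.31872, 2026.
\bibitem{Fine} K.~Fine. Normal forms in modal logic. \emph{Notre Dame Journal of Formal Logic} 16, 1975.
\bibitem{Gab} D.~Gabbay. An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In \emph{Aspects of Philosophical Logic}, Reidel, 1981.
\bibitem{Hed} G.~A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. \emph{Mathematical Systems Theory} 3, 1969.
\bibitem{KS} M.~Kauers and M.~Seidl. Short proofs for some symmetric quantified Boolean formulas. arXiv:1804.01437, 2018.
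\bibitem{Kri} B.~Krishnamurthy. Short proofs for tricky formulas. \emph{Acta Informatica} 22, 1985.
\bibitem{Post} E.~Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic} 12, 1947.
\bibitem{Son} A.~Soncodi. A characterization of non-iterative normal modal logics. arXiv:2103.13918, 2021.
\bibitem{Tho} S.~K. Thomason. Semantic analysis of tense logics. \emph{Journal of Symbolic Logic} 37, 1972.
\bibitem{Ven} Y.~Venema. Derivation rules as anti-axioms in modal logic. \emph{Journal of Symbolic Logic} 58, 1993.
\end{thebibliography}

\end{document}
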